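\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PU}{\Psi_{\mathrm U}}
\newcommand{\PE}{\Psi_{\mathrm{EOD}}}
\newcommand{\PM}{\Psi_{\mathrm{MMD}}}
\newcommand{\w}{\mathbf w}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Sharp limits on the gains from optimising cohort staircase designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A staircase trial with fixed numbers of clusters and participants can be made more precise by assigning unequal numbers of clusters to its sequences, and by letting the cluster size depend on the sequence. Pain and Singh (2026) optimise both choices in their Min--Min Design (MMD) and report variance reductions of up to 31.64\% over the best design with equal cluster sizes. We determine how large such reductions can be, for continuous designs under their linear mixed model with categorical period effects. Under block exchangeable correlation, the supremum over all numbers of sequences, observation windows, average cluster sizes and correlation parameters is an explicit constant, approximately 40.2\%. It is never attained. Long basic staircases approach it, and wider windows cannot. We also show that, under any stationary correlation structure and for any window, uniform allocation of equal clusters to $S$ sequences has at most $3(S-1)/(S+1)$ times the variance of the MMD. This factor is best possible for every $S$. Finally, for basic staircases we give an explicit equal-size design that needs no knowledge of the correlations and has efficiency at least $27/46$ relative to the MMD.

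\medskip
\noindent\textbf{Keywords:} Cluster randomised trials, Efficiency bounds, Optimal design, Staircase trials, Unequal cluster sizes.
\end{abstract}

\section{Introduction}

In a stepped-wedge design (SWD), clusters move from control to intervention at randomised times and are measured in every period \citep{HH}. A staircase design (SCD) keeps the staggered rollout but measures each cluster only for $R_0$ periods before its switch and $R_1$ periods after it \citep{Grantham}. The simplest implementation, which we call the uniform design, gives every sequence the same number of clusters, all of the same size. Departing from it complicates the conduct of a trial, so investigators need to know how much precision a departure can buy.

For complete SWDs with equal cluster sizes, \citet{Lawrie} and \citet{Li} derived the optimal allocation of clusters to sequences. \citet{Girling} studied the loss caused by unequal sizes when every sequence has the same size distribution. \citet{Matthews} treated the proportions of clusters and of individuals in each sequence as separate quantities, and found that placing small clusters in the outer sequences can help. For parallel trials, the joint choice of cluster numbers and sizes was studied by \citet{CH} and \citet{WS}. For incomplete SWDs with a common cluster size, \citet{HG} solved the two-period allocation problem. A review is given by \citet{Watson}.

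The closest work is that of \citet{PS} on cohort SCDs. They proved an equivalence theorem and obtained the equal-size optimal design (EOD) for balanced windows with three or four sequences. They also introduced the Min--Min Design (MMD), which optimises the sequence-specific cluster sizes as well. Their assessment of the benefit is numerical. Over their parameter grid, the variance reduction of the MMD over the EOD has medians below 1\% but reaches 31.64\%. In their case study, the EOD improves on the uniform design by at most 5.26\%. These calculations leave open whether other settings allow much larger gains, and we know of no earlier bound on either gain for SCDs.

In this paper we prove lower bounds on the variance of every SCD in their framework, and construct examples showing that the bounds are sharp. Under block exchangeable correlation, the variance ratio of the EOD to the MMD is always below an explicit constant $\Gamma^*\approx1.6726$, and can be arbitrarily close to it. Under any stationary correlation structure, including exponential decay, the variance ratio of the uniform design to the MMD is at most $3(S-1)/(S+1)$, and this is sharp for each number of sequences $S$. Both bounds cover all windows, balanced or not, and neither proof requires the optimal design to be known. We also bound the gain of the MMD for an arbitrary correlation structure, and give an allocation for $R_0=R_1=1$ whose worst-case efficiency is nearly the best possible with equal sizes.

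\section{Model}\label{sec:model}

We use the model of \citet{PS}. The design $SC(S,R_0,R_1)$ has $S\ge2$ sequences, and $R_0,R_1\ge1$. It is called basic if $R_0=R_1=1$. Throughout,
\[
n=R_0+R_1,\qquad d=S-1.
\]
Sequence $s$ is observed in periods $s,\ldots,s+n-1$, with treatment vector $\mathbf X=(\mathbf 0_{R_0}^\top,\one_{R_1}^\top)^\top$. Clusters are independent. For a cluster of size $m$ in sequence $s$, the vector of cluster-period means has expectation $\mathbf Z_s\boldsymbol\beta+\mathbf X\theta$. Here $\boldsymbol\beta\in\mathbb R^{S+n-1}$ contains the period effects, $\mathbf Z_s$ selects the observed periods and $\theta$ is the treatment effect. The covariance matrix of this vector is
\begin{equation}\label{eq:cov}
\mathbf C+\frac{\bar m}{m}\mathbf E,\qquad
\mathbf C=\sigma_\delta^2\one\one^\top+\sigma_C^2(r_{tt'}),\qquad
\mathbf E=\frac{\sigma_u^2\one\one^\top+\sigma_\epsilon^2\mathbf I}{\bar m},
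\end{equation}
where $\bar m$ is the average cluster size. The cluster and error variances $\sigma_\delta^2,\sigma_\epsilon^2$ are positive, and the cluster-period and subject variances $\sigma_C^2,\sigma_u^2$ are nonnegative. The $n\times n$ correlation matrix $(r_{tt'})$ is common to all sequences. We write $\mathbf V=\mathbf C+\mathbf E$. When the four variances sum to one, the usual correlation parameters are $\alpha_0=\sigma_\delta^2+\sigma_C^2$, $\alpha_1=\sigma_\delta^2$ and $\alpha_2=\sigma_\delta^2+\sigma_u^2$.

The structure is \emph{stationary} if $r_{tt'}$ depends only on $|t-t'|$. It is \emph{block exchangeable} if $r_{tt'}=r\in[0,1]$ for all $t\ne t'$. In the latter case, $\psi=V_{12}/V_{11}\in(0,1)$ is the correlation between two period means of a cluster of average size. A basic SCD has only one between-period correlation, so the block exchangeable and decaying structures coincide for it.

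Suppose that a proportion $p_s>0$ of the $K$ clusters is assigned to sequence $s$, each of size $m_s>0$, with
\[
\sum_{s=1}^Sp_s=1,\qquad\sum_{s=1}^Sp_sm_s=\bar m.
\]
As in \citet{PS}, designs are continuous: $p_s$ and $m_s$ are real numbers. Let $\Psi(\mathbf p,\mathbf m)=K\operatorname{Var}(\hat\theta)$, where $\hat\theta$ is the generalised least squares estimator with known covariance parameters. We compare
\[
\PU=\Psi(S^{-1}\one,\bar m\one),\qquad
\PE=\inf_{\mathbf p}\Psi(\mathbf p,\bar m\one),\qquad
\PM=\inf_{\mathbf p,\mathbf m}\Psi(\mathbf p,\mathbf m).
\]
Thus $\PM\le\PE\le\PU$, and no assumption on the existence or uniqueness of a minimiser is needed. The \emph{gain} of the MMD is $1-\PM/\PE$.

\section{Limits of Optimal Design}

All proofs are given in the Supplementary Material, which follows the references.

\subsection{The largest gain from unequal cluster sizes}

For $0<k<1$, define
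\begin{equation}\label{eq:L}
L(k)=\int_0^k\frac{\mathrm d\eta}{1-\sqrt{k^2-\eta^2}}
=\frac{\pi/2+\arcsin k}{\sqrt{1-k^2}}-\frac\pi2,\qquad
\Gamma(k)=\frac{L(k)^2}{k^2\{1+L(k)^2\}}.
\end{equation}
The function $L$ increases from $0$ to $\infty$, and $\Gamma(k)\to1$ at both ends of the interval. Put
\[
\Gamma^*=\max_{0<k<1}\Gamma(k).
\]
Numerically, $\Gamma^*\approx1.6726$, at $k\approx0.508$. The proofs use only $\Gamma^*\ge\Gamma(1/2)\approx1.6723>5/3$.

\begin{theorem}[Sharp bound for the MMD]\label{thm:mmd}
Under block exchangeable correlation, every $SC(S,R_0,R_1)$ satisfies
\[
\PM>\frac{\PE}{\Gamma^*},
\]
and $\Gamma^*$ cannot be replaced by a smaller constant. More precisely:
\begin{enumerate}
\item[(a)] If $R_0=R_1=1$, then $\PE/\PM<\Gamma(k)$, where $k$ solves
\begin{equation}\label{eq:k}
L(k)=(S-1)\sqrt{\frac{1-\psi}{1+\psi}}.
\end{equation}
\item[(b)] Fix $k,\rho\in(0,1)$. Take $R_0=R_1=1$ and $\alpha_0=\alpha_1=\alpha_2=\rho$, and for each large $S$ choose $\bar m$ so that \eqref{eq:k} holds. Then $\PE/\PM\to\Gamma(k)$ as $S\to\infty$.
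\item[(c)] If $R_0+R_1\ge3$, then $\PE/\PM\le5/3$.
\end{enumerate}
\end{theorem}

\noindent The supremum of the gain is therefore $1-1/\Gamma^*\approx40.2\%$. The construction in (b) shows where the gain comes from. Average the $S-1$ within-period comparisons of a basic SCD. Each interior sequence enters once as treated and once as control, so its cluster effects cancel, and only its number of participants matters. The cluster effects of the two outer sequences remain. It is then efficient to put almost all the clusters in the outer sequences and almost all the participants in the interior ones. Equal cluster sizes prevent this separation.

Part (c) shows that wider windows cannot approach $\Gamma^*$. We do not claim that $5/3$ is sharp for them. The next bound has a weaker worst case, but it needs no assumption on $(r_{tt'})$ and is often much smaller at given parameter values.

\begin{proposition}[Arbitrary correlation structures]\label{prop:angle}
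Let $\sin^2\varphi_0$ and $\sin^2\varphi_1$, with $0\le\varphi_0\le\varphi_1<\pi/2$, be the smallest and largest eigenvalues of $\mathbf V^{-1}\mathbf C$. Then, for every $S$,
\[
1-\frac{\PM}{\PE}\le\sin^2\frac{\varphi_1-\varphi_0}{2}<\frac12.
\]
\end{proposition}

\noindent These eigenvalues are the extreme shares of variance due to the cluster level, over all linear combinations of the period means. Unequal sizes can help appreciably only if those shares differ widely.

\subsection{The largest gain over the uniform design}

\begin{theorem}[Sharp bound for the uniform design]\label{thm:unif}
Under any stationary correlation structure, every $SC(S,R_0,R_1)$ satisfies
\[
\PM\ge\frac{S+1}{3(S-1)}\,\PU.
\]
The constant is best possible for every $S\ge2$. In the basic SCD, both $\PU/\PE$ and $\PU/\PM$ tend to $3(S-1)/(S+1)$ as $\psi\to1$.
\end{theorem}

\noindent Hence the two optimisations together always remove less than two thirds of the variance, and allowing unequal sizes does not enlarge the worst-case ratio. The constant is the familiar one from straight-line regression, where it compares $S$ equally weighted, equally spaced points with the two endpoints for estimating the slope. The theorem says that no window and no stationary correlation structure is less favourable to uniform allocation than that problem.

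For basic SCDs, a simple change of allocation gives a much better worst case.

\begin{proposition}[An allocation free of the correlations]\label{prop:robust}
In a basic SCD, take equal cluster sizes and
\[
p_1=p_S=\frac15+\frac{3}{10(S-1)},\qquad p_s=\frac{3}{5(S-1)}\quad(1<s<S).
\]
Then $\PM/\Psi(\mathbf p,\bar m\one)\ge27/46$ for all $S$, $\bar m$ and correlation parameters.
\end{proposition}

\noindent This guarantee is about 58.7\%. By Theorem~\ref{thm:mmd}(b), no rule with equal cluster sizes can guarantee more than $1/\Gamma^*\approx59.8\%$ over all basic SCDs, even if it uses the true correlations.

\section{Numerical Analysis}

Table~\ref{tab} evaluates Theorem~\ref{thm:mmd}(a). Large gains in a basic SCD require the right-hand side of \eqref{eq:k} to be of order one. In particular, if $\psi$ is fixed, the gain tends to zero as the number of sequences grows.

\begin{table}[ht]
\centering
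\caption{Upper bound on the gain of the MMD in a basic SCD. Each value is approached as $S\to\infty$ with $k$ fixed.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$k$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9 & 0.99\\
\midrule
$(S-1)\sqrt{(1-\psi)/(1+\psi)}$ & 0.109 & 0.395 & 0.848 & 1.71 & 4.60 & 19.7\\
$100\{1-1/\Gamma(k)\}$ & 14.2 & 33.4 & 40.2 & 34.3 & 15.2 & 1.7\\
\bottomrule
\end{tabular}
\end{table}

The robustness study of \citet{PS} uses a basic SCD with $\bar m=20$ and $(\alpha_0,\alpha_1,\alpha_2,r)=(0.2,0.1,0.4,0.4)$. On the eigenvectors $(1,-1)^\top$ and $(1,1)^\top$, the eigenvalues of $\mathbf C$ are $0.06$ and $0.34$, and those of $\mathbf E$ are $0.025$ and $0.055$. Proposition~\ref{prop:angle} bounds the gain by 0.91\% for every $S$. Their computed gains are 0.52\%, 0.41\% and 0.23\% for $S=4,6,10$. A $2\times2$ calculation thus shows, before any optimisation, that unequal sizes have little to offer in this setting.

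\section{Discussion}

This paper identifies the limits of allocation and cluster-size optimisation in cohort SCDs. Under block exchangeable correlation, the largest reported gain of the MMD, 31.64\%, can be raised to any value below $1-1/\Gamma^*\approx40.2\%$ and no further. Under stationary correlation, the uniform design always keeps more than one third of the attainable precision. The lower bounds remain valid for integer designs, for restricted cluster sizes, and for sizes that vary within a sequence (Section~\ref{S1}).

The examples that establish sharpness are extreme. In Theorem~\ref{thm:mmd}(b), $\bar m$ grows like $S^2$ and the ratio of the largest to the smallest cluster is unbounded. For planning a particular trial, Theorem~\ref{thm:mmd}(a) and Proposition~\ref{prop:angle} will usually be more informative than the universal constant.

Some questions remain. For decaying correlation with $R_0+R_1\ge3$, we have shown that the gain of the MMD is below one half, but we do not know whether it can exceed $1-1/\Gamma^*$. The best constant for each fixed wider window is also open, as is the best constant when cluster sizes are confined to a given range.

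\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\noindent We write $|\cdot|$ for the Euclidean norm and $\|\mathbf a\|_M^2=\mathbf a^\top\mathbf M\mathbf a$. For $\mathbf a\in\mathbb R^n$, let $\widetilde{\mathbf a}=\mathbf a-n^{-1}(\one^\top\mathbf a)\one$. The centred sequence index is $y_s=s-(S+1)/2$, so $|y_s|\le d/2$ for $1\le s\le S$. We use repeatedly that, if $y$ runs over $R$ unit-spaced points centred at zero, then
\begin{equation}\label{eq:mom}
\sum y^2=\frac{R(R^2-1)}{12},\qquad
\sum\Bigl(y^2-\frac{R^2-1}{12}\Bigr)^2=\frac{R(R^2-1)(R^2-4)}{180}.
\end{equation}

\section{The variance criteria in terms of estimator weights}\label{S1}

A linear estimator applies a weight vector $\w_s\in\mathbb R^n$ to the period means of sequence $s$. It is unbiased exactly when $\w=(\w_1,\ldots,\w_S)$ belongs to
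\[
\mathcal W=\Bigl\{\w:\ \sum_s\mathbf Z_s^\top\w_s=\mathbf 0,\ \ \sum_s\mathbf X^\top\w_s=1\Bigr\}.
\]
Optimising the design before the weights is a standard device that goes back to \citet{Elfving}; see \citet{Sagnol}, \citet{Watson} and \citet{HG}. The separate treatment of clusters and participants parallels \citet{CH}. Inequality \eqref{eq:dual} is a form of the equivalence theorem of \citet{PS}.

\begin{lemma}\label{lem:rep}
With $q_s=p_sm_s/\bar m$,
\begin{align}
\Psi(\mathbf p,\mathbf m)&=\min_{\mathcal W}\sum_s\Bigl(\frac{\|\w_s\|_C^2}{p_s}+\frac{\|\w_s\|_E^2}{q_s}\Bigr),\label{eq:gm}\\
\PE&=\min_{\mathcal W}\Bigl(\sum_s\|\w_s\|_V\Bigr)^2,\label{eq:eod}\\
\PM&=\min_{\mathcal W}\Bigl\{\Bigl(\sum_s\|\w_s\|_C\Bigr)^2+\Bigl(\sum_s\|\w_s\|_E\Bigr)^2\Bigr\}.\label{eq:mmd}
\end{align}
Moreover, there is a vector $\mathbf x$ whose residuals $\mathbf e_s=\mathbf X-\mathbf Z_s\mathbf x$ satisfy
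\begin{equation}\label{eq:dual}
\mathbf e_s^\top\mathbf V^{-1}\mathbf e_s\le1/\PE,\qquad s=1,\ldots,S.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:gm} is the Gauss--Markov theorem applied to \eqref{eq:cov}. For the MMD, $\mathbf p$ and $\mathbf q$ range independently over the positive probability vectors. For the EOD they are equal. Now use $\inf_{\mathbf p}\sum_sa_s^2/p_s=(\sum_s|a_s|)^2$. The minima over $\mathcal W$ exist because $\mathbf E\succ0$.

At a minimiser of \eqref{eq:eod}, the Lagrange rule for convex functions gives subgradients $\mathbf g_s=\ell\mathbf X-\mathbf Z_s\mathbf x'$ with $\mathbf g_s^\top\mathbf V^{-1}\mathbf g_s\le1$ and $\mathbf g_s^\top\w_s=\|\w_s\|_V$. Summing the last identity gives $\ell=\PE^{1/2}$. Take $\mathbf x=\mathbf x'/\ell$.
\end{proof}

If sizes vary within a sequence, let $\w_s$ be the sum of the weight vectors of its clusters and $q_s$ its share of the participants. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:gm} is still a lower bound on $K\operatorname{Var}(\hat\theta)$. Such designs therefore cannot improve on $\PM$.

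\begin{lemma}\label{lem:flow}
An array $\w$ belongs to $\mathcal W$ if and only if
\[
w_{sj}=U_{s,j-1}-U_{s-1,j}\qquad(1\le s\le S,\ 1\le j\le n)
\]
for a real array $U$ that vanishes outside $1\le s\le d$, $1\le j\le n-1$ and has $\sum_sU_{s,R_0}=1$.
\end{lemma}

\begin{proof}
Cell $(s,j)$ lies in period $s+j-1$. Weights of the stated form telescope to zero within each period, and $\sum_s\sum_{j>R_0}w_{sj}=\sum_sU_{s,R_0}$. Conversely, given $\w\in\mathcal W$, let $U_{s,j}$ be the total weight in period $s+j$ on sequences $1,\ldots,s$. This gives the stated differences. Outside the stated range, the sum contains either none or all of the cells of that period, and so is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:angle}]
We use the classical reverse triangle inequality for vectors in a sector \citep[see][]{DM}. The planar vector $(\|\w_s\|_E,\|\w_s\|_C)$ has length $\|\w_s\|_V$. If it is nonzero, its polar angle lies in $[\varphi_0,\varphi_1]$. Projecting on the bisector shows that the sum of these vectors has length at least $\cos\{(\varphi_1-\varphi_0)/2\}\sum_s\|\w_s\|_V$. Square, and apply \eqref{eq:eod} and \eqref{eq:mmd}.
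\end{proof}

\section{Variance bounds under block exchangeable correlation}\label{S2}

Sections \ref{S2}--\ref{S4} assume block exchangeable correlation. Then $\mathbf C$ and $\mathbf E$ have eigenvalues $C_0,E_0$ on $\one^\perp$, and eigenvalues $C_1\ge C_0$, $E_1\ge E_0$ on $\one$. Variance ratios do not depend on the scale, so we take $C_0+E_0=1$ and put
\[
\lambda=C_1+E_1=\frac{1+(n-1)\psi}{1-\psi}.
\]
Thus $\|\mathbf a\|_V^2=|\widetilde{\mathbf a}|^2+(\lambda/n)(\one^\top\mathbf a)^2$. The triangle inequality in the plane gives
\[
\Bigl(\sum_s\|\w_s\|_C\Bigr)^2\ge C_0\Bigl(\sum_s|\widetilde\w_s|\Bigr)^2+\frac{C_1}{n}\Bigl(\sum_s|\one^\top\w_s|\Bigr)^2,
\]
and likewise for $\mathbf E$. Hence
\begin{equation}\label{eq:relax}
\PM\ge\min_{\mathcal W}\Bigl\{\Bigl(\sum_s|\widetilde\w_s|\Bigr)^2+\frac\lambda n\Bigl(\sum_s|\one^\top\w_s|\Bigr)^2\Bigr\}.
\end{equation}
Let $\Pi=R_0R_1$ and $N=\sum_{i=0}^1R_i(R_i^2-1)=n(n^2-1-3\Pi)$. Note that $N>0$ exactly when $n\ge3$. Define
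\[
D_0=\frac n\Pi,\qquad B=\frac{\lambda n}{d^2},\qquad A=\frac{3n^2}{N}\quad(n\ge3).
\]
The window consists of a control block and an intervention block. Let $\iota_j$ be the position of $j$ measured from the centre of its block. By \eqref{eq:mom}, $|\boldsymbol\iota|^2=N/12$.

\begin{lemma}\label{lem:lower}
If $n=2$, then $\PM\ge2+2\lambda/d^2$. If $n\ge3$, then $\PM\ge D_0+AB/(A+B)$.
\end{lemma}

\begin{proof}
Let $\w\in\mathcal W$ and $\mathbf v=\sum_s\w_s$. Then $\one^\top\mathbf v=0$, so $|\mathbf v|\le\sum_s|\widetilde\w_s|$. The weights also annihilate a linear period effect, which gives $\sum_jjv_j=-\sum_sy_s\one^\top\w_s$. Define $\tau$ by $\sum_jjv_j=n(1-\tau)/2$. Since $|y_s|\le d/2$, the expression in \eqref{eq:relax} is at least $|\mathbf v|^2+B(1-\tau)^2$.

The entries of $\mathbf v$ sum to $-1$ and $1$ on the two blocks, whose centres are $n/2$ apart. Thus $\boldsymbol\iota^\top\mathbf v=-n\tau/2$. If $n=2$, then $\tau=0$ and $|\mathbf v|^2=2$. If $n\ge3$, Bessel's inequality for the two block indicators and $\boldsymbol\iota$ gives $|\mathbf v|^2\ge D_0+A\tau^2$. Minimising over $\tau$ completes the proof.
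\end{proof}

For upper bounds we use weights of product form. Call $\mathbf u=(u_0,\ldots,u_S)$ a \emph{profile} if $u_0=u_S=0$ and $\sum_su_s=1$. Write $\bar u_s=(u_s+u_{s-1})/2$ and $\Delta u_s=u_s-u_{s-1}$. Let $h_0,\ldots,h_n$ satisfy $h_0=h_n=0$ and $h_{R_0}=1$. Taking $U_{s,j}=u_sh_j$ in Lemma~\ref{lem:flow} gives the unbiased weights
\[
\w_s=\bar u_s\mathbf v+\Delta u_s\,\mathbf b,\qquad v_j=h_{j-1}-h_j,\qquad b_j=\tfrac12(h_{j-1}+h_j).
\]
Both $\one^\top\mathbf v$ and $\mathbf b^\top\mathbf v$ telescope to zero. Therefore
\begin{equation}\label{eq:prod}
\|\w_s\|_V^2=D\bar u_s^2+G(\Delta u_s)^2,\qquad D=|\mathbf v|^2,\qquad G=\|\mathbf b\|_V^2.
\end{equation}
In a basic SCD, every element of $\mathcal W$ has this form, with $\w_s=(-u_{s-1},u_s)^\top$, $D=2$ and $G=\lambda/2$.

\begin{lemma}\label{lem:alloc}
For $0\le\xi<1$, let $p_1=p_S=\xi/2+(1-\xi)/(2d)$ and $p_s=(1-\xi)/d$ otherwise. For any $h$ as above,
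\[
\Psi(\mathbf p,\bar m\one)\le\frac{1}{1-\xi}\Bigl\{1+\frac{(1-\xi)^2}{5(1+2\xi)^2}\Bigr\}D+\frac{3}{1+2\xi}\cdot\frac{4G}{d^2}.
\]
\end{lemma}

\begin{proof}
Put $Y=\sum_sp_sy_s^2=\xi d^2/4+(1-\xi)(d^2+2)/12$, so that $Y\ge(1+2\xi)d^2/12$. Define $u_0=0$ and $\Delta u_s=-p_sy_s/Y$. Then $u_S=0$ and $\sum_su_s=-\sum_sy_s\Delta u_s=1$, so $\mathbf u$ is a profile. Also $\sum_s(\Delta u_s)^2/p_s=1/Y$.

For $1\le s\le d$, $u_s$ equals a constant minus $(1-\xi)(s-S/2)^2/(2dY)$. By \eqref{eq:mom},
\[
d\sum_su_s^2=1+\frac{(1-\xi)^2(d^2-1)(d^2-4)}{720Y^2}\le1+\frac{(1-\xi)^2}{5(1+2\xi)^2}.
\]
For interior $s$, we have $\bar u_s^2\le(u_s^2+u_{s-1}^2)/2$. At the ends, $\bar u_1=u_1/2$, $\bar u_S=u_d/2$ and $p_1=p_S\ge(1-\xi)/(2d)$. Hence $\sum_s\bar u_s^2/p_s\le d\sum_su_s^2/(1-\xi)$. Substitute these bounds and \eqref{eq:prod} into \eqref{eq:gm}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
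Taking $\xi=2/5$ gives $\Psi(\mathbf p,\bar m\one)\le\frac{46}{27}\cdot2+\frac53\cdot2\lambda/d^2$. By Lemma~\ref{lem:lower}, this is at most $\frac{46}{27}\PM$.
\end{proof}

\section{Derivation of the sharp constant for basic staircase designs}\label{S3}

\begin{proof}[Proof of Theorem~\ref{thm:mmd}(a)]
Equation \eqref{eq:k} says that $L(k)=d/\sqrt\lambda$. Put $\varepsilon=2/\sqrt\lambda=2L(k)/d$. By \eqref{eq:eod} and \eqref{eq:prod},
\begin{equation}\label{eq:len}
\PE=2\ell^2,\qquad \ell=\min_{\mathbf u}\sum_{s=1}^S\sqrt{\bar u_s^2+(\Delta u_s/\varepsilon)^2},
\end{equation}
where the minimum is over profiles. Since $\sum_s\bar u_s=1$ and a profile is not constant, $k_0=1/\ell$ lies in $(0,1)$.

Apply the Lagrange rule as in Lemma~\ref{lem:rep}. It gives pairs $(a_s,\eta_s)$ with $a_s^2+\eta_s^2\le k_0^2$ such that $\sum_s(a_s\bar u_s-\eta_s\Delta u_s/\varepsilon)=\sum_su_s$ identically in $u_1,\ldots,u_d$. Comparing coefficients,
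\begin{equation}\label{eq:rec}
\frac{a_s+a_{s+1}}2+\frac{\eta_{s+1}-\eta_s}{\varepsilon}=1,\qquad s=1,\ldots,d.
\end{equation}
The function $H(\eta)=1-\sqrt{k_0^2-\eta^2}$ is positive and strictly convex on $[-k_0,k_0]$, and $1-a_s\ge H(\eta_s)$. Hence
\[
\eta_{s+1}-\eta_s\ge\varepsilon\,\frac{H(\eta_s)+H(\eta_{s+1})}{2}>0.
\]
By the Cauchy--Schwarz inequality and then strict convexity,
\[
\int_{\eta_s}^{\eta_{s+1}}\frac{\mathrm d\eta}{H(\eta)}
\ge\frac{(\eta_{s+1}-\eta_s)^2}{\int_{\eta_s}^{\eta_{s+1}}H(\eta)\,\mathrm d\eta}
>\frac{2(\eta_{s+1}-\eta_s)}{H(\eta_s)+H(\eta_{s+1})}\ge\varepsilon.
\]
Summing over $s$ gives $2L(k_0)>d\varepsilon=2L(k)$. Thus $k_0>k$ and $\PE<2/k^2$. Lemma~\ref{lem:lower} gives $\PM\ge2\{1+L(k)^{-2}\}$, so the ratio is less than $\Gamma(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mmd}(b)]
Write $L=L(k)$. Here $\sigma_C^2=\sigma_u^2=0$ and $\lambda=1+2\bar m\rho/(1-\rho)$, so $\lambda=d^2/L^2$ can be arranged whenever $d>L$. On our scale, $\mathbf E=\mathbf I$ and $\mathbf C=\frac12(\lambda-1)\one\one^\top$. Using $u_1=\cdots=u_d=1/d$ in \eqref{eq:mmd},
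\[
\PM\le\frac{2(\lambda-1)}{d^2}+\Bigl\{\frac{2+\sqrt2(d-1)}{d}\Bigr\}^2\longrightarrow2(1+L^{-2}).
\]

It remains to bound $\PE$ from below. We have $\|\w_s\|_V^2=u_{s-1}^2+u_s^2+\frac12(\lambda-1)(\Delta u_s)^2$. Replacing $u_s$ by $|u_s|/\sum_l|u_l|$ does not increase this quantity, so we may restrict \eqref{eq:len} to nonnegative profiles.

Now let $H(\eta)=1-\sqrt{k^2-\eta^2}$, and let $\eta(\cdot):[-L,L]\to[-k,k]$ be the inverse of $x\mapsto\int_0^x\mathrm d\eta/H(\eta)$. Its derivative $\eta'=H(\eta)$ is uniformly continuous. Set $\eta_s=\eta(\varepsilon y_s)$ and $a_s=1-H(\eta_s)$, so that $a_s^2+\eta_s^2=k^2$. By the mean value theorem, the left-hand side of \eqref{eq:rec} is $1+o(1)$ uniformly in $s$ as $S\to\infty$. Hence, uniformly over nonnegative profiles,
\[
k\sum_s\sqrt{\bar u_s^2+(\Delta u_s/\varepsilon)^2}\ge\sum_s(a_s\bar u_s-\eta_s\Delta u_s/\varepsilon)=1+o(1).
\]
Therefore $\liminf\PE\ge2/k^2$ and $\liminf\PE/\PM\ge\Gamma(k)$. Part (a) gives the matching upper bound.
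\end{proof}

\section{Derivation of the bound for windows with $R_0+R_1\ge3$}\label{S4}

\begin{lemma}\label{lem:h}
Let $n\ge3$ and $0\le\tau\le1$. There is a choice of $h$ in \eqref{eq:prod} with
\[
D=D_0+A\tau^2,\qquad\frac{4G}{d^2}\le B\Bigl\{(1-\tau)^2+\frac5{6\lambda}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=3n\tau/N$, and define
\[
h_j=\frac j{R_0}-\kappa j(R_0-j)\quad(0\le j\le R_0),\qquad
h_{n-j}=\frac j{R_1}-\kappa j(R_1-j)\quad(0\le j\le R_1).
\]
On a block of length $R$, with the upper sign for the control block,
\[
v_j=\mp\frac1R-2\kappa\iota_j,\qquad
b_j=\frac12\pm\frac{\iota_j}{R}-\kappa c_j,\qquad
c_j=\frac{R^2-1}{4}-\iota_j^2.
\]
Hence $D=D_0+\kappa^2N/3=D_0+A\tau^2$. The mean of $c_j$ on a block is $(R^2-1)/6$, so $\one^\top\mathbf b=n(1-\tau)/2$.

The vector $(\pm\iota_j/R)$ is orthogonal to $\one$ and to $\mathbf c$, and its squared length is at most $n/12$. Thus $|\widetilde{\mathbf b}|^2\le n/12+\kappa^2|\widetilde{\mathbf c}|^2$. Splitting $|\widetilde{\mathbf c}|^2$ into within-block and between-block parts,
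\begin{align*}
|\widetilde{\mathbf c}|^2
&=\sum_{i=0}^1\frac{R_i(R_i^2-1)(R_i^2-4)}{180}+\frac{\Pi(R_0^2-R_1^2)^2}{36n}\\
&=\frac n{180}(n^4-5n^2+4-15\Pi^2+15\Pi)
=\frac{N^2}{72n}-\frac n{120}\{(n^2-5\Pi)^2-1\}.
\end{align*}
The integer $n^2-5\Pi=R_0^2-3R_0R_1+R_1^2$ is nonzero, because $x^2-3x+1$ has no rational root. So $|\widetilde{\mathbf c}|^2\le N^2/(72n)$, and $|\widetilde{\mathbf b}|^2\le n/12+n/8=5n/24$. Finally, $G=|\widetilde{\mathbf b}|^2+\lambda n(1-\tau)^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mmd}(c)]
We distinguish three cases.

\paragraph{Case $\lambda\le25$.} The two angles in Proposition~\ref{prop:angle} are the polar angles of $(\sqrt{E_0},\sqrt{C_0})$ and $(\sqrt{E_1},\sqrt{C_1})$. Therefore
\[
\cos(\varphi_1-\varphi_0)=\frac{\sqrt{E_0E_1}+\sqrt{C_0C_1}}{\sqrt\lambda}\ge\frac1{\sqrt\lambda}\ge\frac15,
\]
and $\PM/\PE\ge(1+1/5)/2=3/5$.

\paragraph{Case $\lambda>25$ and $40d^2\le\lambda(n^2-1)$.} Put $J=1/\PE$ and take the residuals in \eqref{eq:dual}. They satisfy $|\widetilde{\mathbf e}_s|^2\le J$. Let $\mu_s$ be the mean entry of $\mathbf e_s$. Set $j=\lceil n/6\rceil$. Since $n\ge3$, we have $n/6\le j\le n/3$, and hence $j(n-2j)\ge n^2/9$.

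Two sequences at distance at most $j$ share at least $n-j$ periods, and their treatments differ in at most $j$ of these. Their residuals therefore coincide on some set of $n-2j$ periods. By the Cauchy--Schwarz inequality, the mean of $\mathbf e_s$ over such a set differs from $\mu_s$ by at most
\[
\sqrt{J\Bigl(\frac1{n-2j}-\frac1n\Bigr)}\le j\sqrt{\frac{18J}{n^3}}.
\]
The means $\mu_s$ of the two sequences differ by at most twice this amount. Any two sequences are joined by at most $\lceil d/j\rceil$ such steps, and $j\lceil d/j\rceil\le d+n/6$. Adding a constant to $\mathbf x$ leaves each $\widetilde{\mathbf e}_s$ unchanged and shifts all the $\mu_s$ equally. We can thus arrange that
\[
\max_s|\mu_s|\le\mu:=(d+n/6)\sqrt{18J/n^3}.
\]
For every $\w\in\mathcal W$,
\[
1=\sum_s\mathbf e_s^\top\w_s\le\sqrt J\sum_s|\widetilde\w_s|+\mu\sum_s|\one^\top\w_s|.
\]
The Cauchy--Schwarz inequality and \eqref{eq:relax} now give $1\le(J+n\mu^2/\lambda)\PM$. Consequently,
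\[
\frac{\PE}{\PM}\le1+\frac{18}{\lambda}\Bigl(\frac dn+\frac16\Bigr)^2\le1+18\Bigl(\frac1{\sqrt{40}}+\frac1{30}\Bigr)^2<1.66<\frac53.
\]

\paragraph{Case $\lambda>25$ and $40d^2>\lambda(n^2-1)$.} Lemma~\ref{lem:alloc} with $\xi=1/5$ gives $\PE\le\frac43D+\frac{15}7\cdot4G/d^2$. By Lemma~\ref{lem:h},
\[
\PE\le\frac43D_0+\min_{0\le\tau\le1}\Bigl\{\frac43A\tau^2+\frac{15}7B(1-\tau)^2\Bigr\}+\frac B{14}
=\frac43D_0+\frac{60AB}{28A+45B}+\frac B{14}.
\]
Put $t=A/B$. Together with Lemma~\ref{lem:lower}, this yields $\PE-\frac53\PM\le A\chi(t)-D_0/3$, where
\[
\chi(t)=\frac{60}{28t+45}-\frac5{3(1+t)}+\frac1{14t}=\frac{644t^2-411t+135}{42t(1+t)(28t+45)}>0.
\]
It suffices to show that $(A/D_0)\chi(t)\le1/3$. We have two bounds on $A/D_0$:
\begin{equation}\label{eq:two}
\frac A{D_0}=\frac{3\Pi}{n^2-1-3\Pi}\le4,\qquad\frac A{D_0}<\frac{40t-3}{3}.
\end{equation}
The first follows from $\Pi=2$ if $n=3$, and from $\Pi\le n^2/4$ if $n\ge4$. The second follows from $1/A+1/D_0=(n^2-1)/(3n)<40/(3B)$, which is the assumption of this case.

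Suppose that $t\ge3/10$. The inequality $\chi(t)\le1/12$ is equivalent to
\[
196t^3-777t^2+1137t-270\ge0.
\]
This cubic is positive at $3/10$, and it is increasing because its derivative has negative discriminant. The first bound in \eqref{eq:two} then suffices.

Suppose that $t<3/10$. The inequality $(40t-3)\chi(t)\le1$ is equivalent to
\[
405-4743t+21438t^2-24584t^3\ge0.
\]
The left-hand side is at least $405-4743t+14062t^2$, which is positive because $4743^2<4\cdot405\cdot14062$. The second bound in \eqref{eq:two} then suffices.
\end{proof}

Since $5/3<\Gamma^*$, parts (a) and (c) give the strict bound in Theorem~\ref{thm:mmd} for all windows. Part (b), at a maximiser of $\Gamma$, shows that it is sharp.

\section{Derivation of the sharp bound for the uniform design}\label{S5}

We construct one linear map, acting on the sequence index only, that turns any unbiased weights into weights suited to the uniform design. Stationarity allows its effect to be checked one frequency at a time. The symbols introduced below are local to this section.

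For $0\le s\le S$, put $x_s=s-S/2$ and $f_s=6s(S-s)/\{S(S^2-1)\}$. Then $f_0=f_S=0$, $\sum_sf_s=1$ and $\sum_sx_sf_s=0$. For $S\ge3$, let
\[
g=\frac{7S-1}{5(S+1)}\in[1,7/5),\qquad\gamma=\frac{4g}{d^2-1},
\]
and for $S=2$ let $\gamma=0$. For a complex sequence $z$ with $z_0=z_S=0$, define
\[
M_0=\sum_sz_s,\qquad M_1=\sum_sx_sz_s,\qquad(\mathcal Kz)_s=f_s(M_0+\gamma x_sM_1).
\]
The map $\mathcal K$ is linear with real coefficients. It preserves the sum and the zero end values. For real $\omega$, let $(\nabla z)_s=e^{-i\omega/2}z_s-e^{i\omega/2}z_{s-1}$.

\begin{lemma}\label{lem:freq}
For every such $z$ and every $\omega$,
\[
S\sum_{s=1}^S|(\nabla\mathcal Kz)_s|^2\le\frac{3(S-1)}{S+1}\Bigl(\sum_{s=1}^S|(\nabla z)_s|\Bigr)^2.
\]
\end{lemma}

\begin{proof}
For $S=2$, both sides equal $4|z_1|^2$. Let $S\ge3$ and $z\ne0$. Multiplying $z$ by a complex scalar, we may assume that $\sum_s|(\nabla z)_s|=1$ and that $M_0$ is real. Write $M_1=\nu+i\mu$, $c=\cos(\omega/2)$ and $t=2\sin(\omega/2)$, and put
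\[
a=\frac{12}{S^2-1},\qquad b=\frac{6(S^2-4)}{5(S^2-1)}.
\]
Denote the left-hand side of the lemma by $Q$. We must show that $Q\le ad^2/4$.

\emph{Evaluation of $Q$.} With $\phi_s=x_sf_s$, the formulas for sums of powers give
\begin{align*}
S\sum(\Delta f_s)^2&=a,&S\sum f_sf_{s-1}&=b,\\
S\sum(\Delta\phi_s)^2&=\tfrac32b,&S\sum\phi_s\phi_{s-1}&=\tfrac1{28}(S^2-16)b.
\end{align*}
For a real sequence $u$, $|(\nabla u)_s|^2=(\Delta u_s)^2+t^2u_su_{s-1}$. The imaginary part of $(\nabla\phi)_s\overline{(\nabla f)_s}$ is $tcf_sf_{s-1}$, and its real part sums to zero by symmetry. Hence
\begin{equation}\label{eq:Q}
Q=(a+bt^2)M_0^2-2b\gamma tcM_0\mu+b\gamma^2\Bigl(\frac32+\frac{S^2-16}{28}t^2\Bigr)|M_1|^2.
\end{equation}

\emph{Three constraints.} Summation by parts gives
\[
\sum_s(\nabla z)_s=-itM_0,\qquad\sum_sy_s(\nabla z)_s=-(cM_0-t\mu)-it\nu.
\]
We claim that each of the following is at most $d^2/4$:
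\[
P_1=\frac{d^2}4t^2M_0^2+(cM_0-t\mu)^2,\qquad
P_2=(cM_0-t\mu)^2+t^2\nu^2,\qquad
P_3=M_0^2+\frac{12|M_1|^2}{d^2-1}.
\]
For $P_2$, this follows from $|y_s|\le d/2$. For $P_1$, use in addition
\[
\Bigl(\sum_s|\operatorname{Im}(\nabla z)_s|\Bigr)^2+\Bigl(\sum_s|\operatorname{Re}(\nabla z)_s|\Bigr)^2\le1.
\]
For $P_3$, note that $\bigl||z_s|-|z_{s-1}|\bigr|\le|(\nabla z)_s|$ and $z_0=z_S=0$, so $|z_s|\le1/2$. Bessel's inequality for the vectors $\one$ and $(x_s)$ on $1\le s\le d$ then gives $P_3\le d\sum_s|z_s|^2\le d^2/4$.

\emph{Combining the constraints.} Set
\[
\kappa_2=\frac{4b(g-1)}{d^2},\qquad\kappa_1=b\gamma-\kappa_2,\qquad\kappa_3=a-b\gamma.
\]
These numbers sum to $a$, and $\kappa_1,\kappa_2\ge0$. Using $c^2=1-t^2/4$,
\[
\sum_{l=1}^3\kappa_lP_l=(a+bt^2)M_0^2-2b\gamma tcM_0\mu+\kappa_1t^2\mu^2+\Bigl(\frac{12\kappa_3}{d^2-1}+\kappa_2t^2\Bigr)|M_1|^2.
\]
Compare this with \eqref{eq:Q}. We obtain $\kappa_3\ge0$ and $Q\le\sum_l\kappa_lP_l\le ad^2/4$, provided that $12\kappa_3/(d^2-1)\ge3b\gamma^2/2$ and $\kappa_2\ge b\gamma^2(S^2-16)/28$. These two conditions are equivalent to
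\begin{equation}\label{eq:cond}
\frac{5S}{S+2}\ge g(g+2),\qquad
\frac{7(g-1)}{g^2}\ge\frac{(S-1)^2(S^2-16)}{S^2(S-2)^2}.
\end{equation}
The first holds because the difference of its two sides is
\[
\frac{2(S-3)^2(3S+1)}{25(S+1)^2(S+2)}.
\]
The second is immediate for $S=3,4$. For $S=5,6,7,8$, its left-hand side exceeds $0.72$, $0.87$, $0.97$, $1.04$ respectively, and its right-hand side is below these numbers. For $S\ge9$ we have $g\ge31/25$. Since $(g-1)/g^2$ increases on $[1,2]$, the left-hand side is then at least $1050/961>12/11$. The right-hand side is below $12/11$ because
\[
12S^2(S-2)^2-11(S-1)^2(S^2-16)=S^2(S-13)^2+44S(S-8)+176>0.
\]
This proves \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We use the Carath\'eodory--Toeplitz theorem \citep[see][]{GS}: every positive semidefinite Toeplitz matrix $\mathbf M$ of finite order has entries $M_{jl}=\int e^{i(j-l)\omega}\,\mathrm dF(\omega)$ for some finite positive measure $F$ on $(-\pi,\pi]$. Under stationarity it applies to $\mathbf C$ and $\mathbf E$. Call the measures $F_C$ and $F_E$.

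Let $\w$ attain \eqref{eq:mmd}, and let $U$ be its array in Lemma~\ref{lem:flow}. Put $z_s(\omega)=\sum_jU_{s,j}e^{-ij\omega}$. Then $\sum_jw_{sj}e^{-ij\omega}=e^{-i\omega/2}(\nabla z)_s$, so
\[
\|\w_s\|_C^2=\int|(\nabla z)_s|^2\,\mathrm dF_C,\qquad\|\w_s\|_E^2=\int|(\nabla z)_s|^2\,\mathrm dF_E.
\]
Apply $\mathcal K$ to each column of $U$. The new array satisfies the conditions of Lemma~\ref{lem:flow}, so it defines weights $\w'\in\mathcal W$, and its transform is $\mathcal Kz(\omega)$. By \eqref{eq:gm}, Lemma~\ref{lem:freq} and Minkowski's inequality in $L^2(F_C)$ and $L^2(F_E)$,
\begin{align*}
\PU\le S\sum_s\|\w'_s\|_V^2
&\le\frac{3(S-1)}{S+1}\int\Bigl(\sum_s|(\nabla z)_s|\Bigr)^2\mathrm d(F_C+F_E)\\
&\le\frac{3(S-1)}{S+1}\Bigl\{\Bigl(\sum_s\|\w_s\|_C\Bigr)^2+\Bigl(\sum_s\|\w_s\|_E\Bigr)^2\Bigr\}
=\frac{3(S-1)}{S+1}\PM.
\end{align*}

For sharpness, take a basic SCD on the scale of Section~\ref{S2}, so that $D=2$ and $G=\lambda/2$. Every profile satisfies $-\sum_sy_s\Delta u_s=1$. The Cauchy--Schwarz inequality and \eqref{eq:prod} therefore give $\PU\ge12G/(S^2-1)$. The profile $u_1=\cdots=u_d=1/d$ gives $\PE\le(\sqrt2+2\sqrt G/d)^2$. As $\psi\to1$ we have $G\to\infty$, and so $\liminf\PU/\PE\ge3(S-1)/(S+1)$. Since $\PU/\PE\le\PU/\PM\le3(S-1)/(S+1)$, both ratios converge to this value.
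\end{proof}

\end{document}
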